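\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\ensuremath{\mathbb{R}}}
\newcommand{\g}{\ensuremath{\mathfrak{g}}}
\newcommand{\h}{\ensuremath{\mathfrak{h}}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\stab}{stab}
\DeclareMathOperator{\id}{id}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent{\bf Proof:} }{\mbox{ }\hfill$\square$\par\medskip}

\begin{document}
\title{A short proof of the gradient observer theorem for invariant systems with homogeneous outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main result of
Lageman, Trumpf and Mahony on left invariant systems on a connected
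Lie group that are observed through a transitive right action. The
projection of the system to the output space, and the equivalence of
autonomous error dynamics with an equivariant innovation that is
independent of input and time, are both read off from one instance of
the product rule. For an invariant metric and an invariant cost, the
error of the gradient observer follows a gradient flow. If the cost of
the error is a Morse-Bott function with compact sublevel sets, and
zero error is its only local minimum, the observer converges almost
globally. We prove this with a Taylor expansion and one quadratic
form, without invariant manifold theory. Under the same assumptions
the error of the lifted observer converges almost globally to a single
point of the unobservable subgroup. An example shows that the
assumption on sublevel sets cannot be omitted.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
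\section{Introduction}\label{sec:intro}

The theory of observers on Lie groups grew out of attitude estimation,
where designs such as those of Salcudean \cite{Sal} and of Mahony,
Hamel and Pflimlin \cite{MHP} combine a low computational cost with a
very large basin of attraction. Bonnabel, Martin and Rouchon
\cite{BMR} showed that left invariant systems with right equivariant
outputs admit observers with an autonomous error equation. Lageman,
Trumpf and Mahony developed a gradient design, first for full state
measurements \cite{LTM0} and then for outputs in a homogeneous space
\cite{LTM}. The main result of \cite{LTM} has three parts. The system
projects to a minimal realisation on the output space (Theorem~5
there). An observer for the projected system has autonomous error
dynamics exactly when its innovation is equivariant and independent of
input and time (Theorem~16). Finally, for an invariant metric and a
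suitable invariant Morse-Bott cost, the gradient observer and its lift
to the group converge almost globally, the latter up to the
unobservable subgroup (Theorem~18, Corollaries~19 and~21).

In \cite{LTM} the first part is obtained from the reduction theory of
control systems with symmetry. For the second, the observer is lifted
along a horizontal distribution, the group error $\hat X X^{-1}$ is
differentiated, and the result is projected back. Later treatments
\cite{MTH,MHT,vGM} pose the observer on the group from the outset. The
shortest error calculation known to us, and the closest to ours, is
the one that van Goor and Mahony use to prove synchrony
\cite[Theorem~4.6]{vGM}. The convergence statement
\cite[Corollary~19]{LTM} is given without proof. The standard
justification of such a statement uses the Morse-Bott lemma and the
stable manifold theorem for critical submanifolds
\cite[Lemma~7, Theorem~8]{BH}, or a centre-stable manifold theorem as
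in the literature on saddle avoidance \cite{PP,MB}.

In this paper we prove all three parts with none of this machinery.
The structural results come from variation of constants. We write the
estimate as the error acted on by the true state, and differentiate
that product. No quotient, lift or derivative of the group inverse is
needed, and both directions of the autonomy criterion are contained in
the resulting formula. For convergence, we observe that the solutions
trapped near a saddle need not be shown to form a manifold. It is
enough that their initial points meet each line in one direction at
most once, and this follows from a single differential inequality.
Apart from calculus and basic facts on differential equations and null
sets, we use only that the orbit map of a transitive action is a
submersion and that a right invariant metric on a Lie group is
complete.

The analytic ideas have classical sources. The length estimate for
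gradient curves is due to {\L}ojasiewicz \cite{Loj}. That his
inequality holds for Morse-Bott functions by a direct argument,
without the Morse-Bott lemma, is pointed out by Feehan
\cite[Theorem~2.1]{Fee}. Evaluating an indefinite quadratic form on
the difference of two solutions is the cone method of invariant
manifold theory, in the form used by Smith \cite{Smi}; the symmetry of
the Hessian lets us write the form down at once. The countable
covering of the saddles is as in \cite{PP}, and a similar use of
Fubini's theorem for a particular observer appears in \cite{BBH}.

Section~\ref{sec:setting} fixes the notation and records the product
rule. Section~\ref{sec:structure} derives the projected system and
Section~\ref{sec:autonomy} the autonomy criterion.
Section~\ref{sec:gradient} treats gradient observers, on the output
space (Subsection~\ref{sec:gradM}) and then on the group
(Subsection~\ref{sec:gradG}). Section~\ref{sec:example} works out the
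attitude example and Section~\ref{sec:conclusions} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Invariant systems observed through a group action}\label{sec:setting}

Let $G$ be a connected Lie group with identity $I$ and Lie algebra
$\g$. Let $(y,X)\mapsto y\cdot X$ be a smooth transitive right action
of $G$ on a manifold $M$, and fix $y_0\in M$. The orbit map
$h_{y_0}(X)=y_0\cdot X$ is a surjective submersion, and
$\stab(y_0)=\{S\in G\mid y_0\cdot S=y_0\}$. The system under study is
\begin{equation}\label{eq:sys}
\dot X=Xu,\qquad y=y_0\cdot X,
\end{equation}
with $u$ and $y$ measured. All inputs $u\colon\R\to\g$ are assumed
\textbf{admissible}, meaning that each initial state determines a
unique solution for all time. Solutions are locally absolutely
continuous, and for discontinuous inputs differential equations are
understood almost everywhere. Constant inputs are admissible, and so
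is $u=S^{-1}\dot S$ for every smooth curve $S\colon\R\to G$.

We use the same dot for the two partial derivatives of the action. For
$v\in T_yM$ and $\xi\in T_XG$, the vectors $v\cdot X$ and $y\cdot\xi$
in $T_{y\cdot X}M$ are the derivatives of $y\cdot X$ in the directions
$v$ and $\xi$. In particular, $y\cdot u\in T_yM$ for $u\in\g$.
Differentiation shows that the law $(y\cdot X)\cdot Y=y\cdot(XY)$
remains true when any one of its three factors is a tangent vector.
The map $v\mapsto v\cdot X$ is linear, with inverse
$v\mapsto v\cdot X^{-1}$.

If $z$ is a curve in $M$ and $\dot X=Xu$, then
$z\cdot\dot X=(z\cdot X)\cdot u$, and the product rule reads
\begin{equation}\label{eq:key}
\frac{d}{dt}(z\cdot X)=\dot z\cdot X+(z\cdot X)\cdot u .
\end{equation}
Every curve in $M$ can be written as $z\cdot X$ for exactly one
curve $z$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
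\section{Structure of the output dynamics}\label{sec:structure}

In this section we recover \cite[Theorem~5, Corollary~6]{LTM}. Two
initial states are \textbf{indistinguishable} if they give the same
output for every input.

\begin{theorem}\label{thm:proj}
System \eqref{eq:sys} projects to the system
\begin{equation}\label{eq:proj}
\dot y=y\cdot u
\end{equation}
on $M$, whose right-hand side equals $T_Xh_{y_0}(Xu)$ for every
$X\in h_{y_0}^{-1}(y)$. With its state as output, \eqref{eq:proj} is a
controllable and observable, hence minimal, realisation of
\eqref{eq:sys}. States $X,Y\in G$ are indistinguishable if and only if
$XY^{-1}\in\stab(y_0)$.
\end{theorem}

\begin{proof}
The formula for the right-hand side is
$(y_0\cdot X)\cdot u=y_0\cdot(Xu)$. By \eqref{eq:key}, a curve
$z\cdot X$ solves \eqref{eq:proj} if and only if $z$ is constant. The
output $y_0\cdot X(t)$ is therefore the unique solution of
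\eqref{eq:proj} starting at $y_0\cdot X(0)$. It follows that $X$ and
$Y$ are indistinguishable exactly when $y_0\cdot X=y_0\cdot Y$, that
is, when $XY^{-1}\in\stab(y_0)$.

System \eqref{eq:proj} is observable because its state is its output.
For a smooth curve $S$ with $S(0)=I$, the input $S^{-1}\dot S$ steers
$z$ to $z\cdot S(1)$. Since $G$ is connected and acts transitively,
this proves controllability.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Observers with autonomous error dynamics}\label{sec:autonomy}

In this section we prove \cite[Theorem~16]{LTM}. Any smooth system on
$M$ driven by $u$ and $y$ can be written as
\begin{equation}\label{eq:obs}
\dot{\hat y}=\hat y\cdot u+\alpha(\hat y,u,y,t),
\qquad \alpha(\hat y,u,y,t)\in T_{\hat y}M,
\end{equation}
and we call $\alpha$ its \textbf{innovation}. The observers of
\cite{LTM} have an internal model, so that $\alpha$ vanishes at
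$\hat y=y$. We will not need this condition.

\begin{definition}
The {\bf canonical error} is $e=\hat y\cdot X^{-1}$, where $X$ is the
state of \eqref{eq:sys}. Its dynamics are {\bf autonomous} if there is
a vector field $F$ on $M$ such that $\dot e=F(e)$ for all inputs,
initial times and initial states. The innovation is {\bf equivariant}
if $\alpha(\hat y\cdot S,u,y\cdot S,t)=\alpha(\hat y,u,y,t)\cdot S$
for all $S\in G$ and all arguments.
\end{definition}

\begin{remark}
If $\hat y=y_0\cdot\hat X$, then $e=y_0\cdot(\hat XX^{-1})$, which is
the formula of \cite{LTM}. It is described there as a function of
$(\hat y,y)$, but in general it depends on $X$: replacing $X$ by $SX$
with $S\in\stab(y_0)$ replaces $e$ by $e\cdot S^{-1}$; see also
\cite[Section~5]{MHT}. The error dynamics in \cite{LTM} are computed
along a fixed solution $X(t)$, as they are here.
\end{remark}

\begin{theorem}\label{thm:aut}
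The canonical error of \eqref{eq:obs} has autonomous dynamics if and
only if $\alpha$ is equivariant and independent of $u$ and $t$. In
that case $\dot e=\alpha(e,y_0)$.
\end{theorem}

\begin{proof}
Substitute $\hat y=e\cdot X$. By \eqref{eq:key}, the observer
\eqref{eq:obs} is equivalent to
\begin{equation}\label{eq:err}
\dot e\cdot X=\alpha(e\cdot X,u,y_0\cdot X,t).
\end{equation}
The initial time, the two initial states and a constant input can be
chosen independently. Hence $\dot e=F(e)$ always holds if and only if
\begin{equation}\label{eq:star}
\alpha(z\cdot X,u,y_0\cdot X,t)=F(z)\cdot X
\qquad\text{for all } z,\ X,\ u,\ t.
\end{equation}
An equivariant $\alpha$ independent of $u$ and $t$ satisfies
\eqref{eq:star} with $F(z)=\alpha(z,y_0)$. Conversely, assume
\eqref{eq:star}. By transitivity every pair $(\hat y,y)$ has the form
$(z\cdot X,y_0\cdot X)$. So $\alpha$ is independent of $u$ and $t$,
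and
$\alpha(\hat y\cdot S,y\cdot S)=F(z)\cdot(XS)=\alpha(\hat y,y)\cdot S$.
\end{proof}

\begin{remark}
The results on synchrony \cite[Theorems~10 and~13]{LTM} also follow.
By \eqref{eq:star} with $F=0$, the error is always constant if and
only if $\alpha=0$. Next, let $\varepsilon$ be a smooth map on
$M\times M$ that is constant along pairs of solutions of
\eqref{eq:proj} with a common input. For every smooth curve $S$
starting at $I$, the curve $(\hat z\cdot S(t),z\cdot S(t))$ is such a
pair. Thus $\varepsilon$ is $G$-invariant, and
$\varepsilon(\hat y,y_0\cdot X)=\varepsilon(e,y_0)$ is a smooth
function of the canonical error.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Gradient observers}\label{sec:gradient}

In this section we prove \cite[Theorem~18, Corollaries~19 and~21]{LTM}.
As in that paper, $M$ now carries an \textbf{invariant metric}, so
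that each map $z\mapsto z\cdot S$ is an isometry, and
$f\colon M\times M\to\R$ is a smooth \textbf{invariant cost}, so that
$f(\hat y\cdot S,y\cdot S)=f(\hat y,y)$. We write $d$ for the
Riemannian distance and $\grad_1$ for the gradient in the first
argument, and we put
\[
V(z)=f(z,y_0).
\]

\subsection{The observer on the output space}\label{sec:gradM}

The gradient observer is
\begin{equation}\label{eq:gobs}
\dot{\hat y}=\hat y\cdot u-\grad_1f(\hat y,y).
\end{equation}

\begin{theorem}\label{thm:grad}
For an invariant metric and an invariant cost, $\hat y$ solves
\eqref{eq:gobs} if and only if its canonical error solves
$\dot e=-\grad V(e)$.
\end{theorem}

\begin{proof}
The isometry $z\mapsto z\cdot X$ pulls the function
$f(\,\cdot\,,y_0\cdot X)$ back to $V$, and so it matches their
gradients:
\begin{equation}\label{eq:iso}
\grad_1f(z\cdot X,y_0\cdot X)=\grad V(z)\cdot X .
\end{equation}
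Insert this in \eqref{eq:err} and cancel $X$.
\end{proof}

It remains to study a gradient flow. A smooth function is
\textbf{Morse-Bott} if, near each critical point $p$, its critical set
is a submanifold whose tangent space at $p$ is the kernel of the
Hessian. Local minima are not required to be strict. A solution with
maximal forward interval $[0,T)$ \textbf{escapes} if it eventually
stays outside each compact set as $t\to T$.

A set is \textbf{negligible} if it lies in a countable union of closed
sets of measure zero. Such a set is both null and meagre, so the notion
covers both ``almost all'' and ``generic'' initial conditions. A
submersion is locally a coordinate projection, so its preimages of
negligible sets are negligible.

\begin{lemma}\label{lem:flow}
Let $V$ be a Morse-Bott function on a Riemannian manifold and consider
$\dot x=-\grad V(x)$.
\begin{enumerate}
\item[(i)] A solution that does not escape exists for all $t\ge0$, has
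finite length and converges to a critical point.
\item[(ii)] The initial points of the solutions that converge to a
critical point other than a local minimum form a negligible set.
\end{enumerate}
\end{lemma}

\begin{proof}
At a critical point $p$ take centred coordinates $(a,b)$ in which the
critical set is $\{b=0\}$. On that set $V=V(p)$ and $dV=0$, and the
matrix $B=\partial_b^2V(0,0)$ is invertible. Taylor expansion in $b$
gives
\[
V-V(p)=\tfrac12 b^\top Bb+o(|b|^2),\qquad
\partial_bV=Bb+o(|b|)\qquad\text{as }(a,b)\to0 .
\]
This has two consequences. If $p$ is not a local minimum, then its
Hessian has a negative eigenvalue. Moreover, for some constant $K>0$,
\begin{equation}\label{eq:loj}
\sqrt{|V-V(p)|}\le K\,|\grad V|\qquad\text{near }p.
\end{equation}
By continuity, \eqref{eq:loj} also holds near a point $p$ that is not
critical.

(i) A solution that does not escape has an accumulation point $p$ as
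$t\to T$. Solutions starting near $p$ exist for a uniform time, so
$T=\infty$. Since $\frac{d}{dt}V(x)=-|\dot x|^2$, the value $V(x(t))$
decreases to $V(p)$. If it reaches $V(p)$, the solution is stationary
and we are done. Otherwise $w=\sqrt{V(x)-V(p)}$ is positive and
$|\dot x|^2=-2w\dot w$. By \eqref{eq:loj} there is $\rho>0$ such that
\[
|\dot x|\le-2K\dot w\qquad\text{whenever } d(x,p)<\rho .
\]
Choose $t_0$ with $d(x(t_0),p)+2Kw(t_0)<\rho$. From $t_0$ until it
first leaves this ball, the solution has length at most $2Kw(t_0)$, so
it never leaves. Its length is therefore finite, and it converges to
its accumulation point $p$. Its speed tends to $|\grad V(p)|$, which
must then be zero.

(ii) Let $p$ be a critical point that is not a local minimum. Take
coordinates centred at $p$ and orthonormal at $p$, and use their
Euclidean norm. The derivative $A$ of $F=-\grad V$ at $0$ is minus the
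Hessian. It is thus symmetric and has an eigenvector $v$ with
eigenvalue $\lambda>0$. Choose $\mu\in(0,\lambda)$ that is not an
eigenvalue of $A$, and put
\[
Q=A-\mu\id .
\]
Since $Q$ is invertible, the mean value inequality for
$x\mapsto F(x)-Ax$ gives a closed coordinate ball $D_p$ about $p$ such
that, for $x,x'\in D_p$ and $z=x-x'$,
\[
F(x)-F(x')=\mu z+Qz+r\qquad\text{with } |r|\le|Qz| .
\]
If two solutions $x,x'$ stay in $D_p$ for all $t\ge0$, then
$q=z^\top Qz$ satisfies
\begin{equation}\label{eq:cone}
\dot q=2\mu q+2|Qz|^2+2(Qz)^\top r\ \ge\ 2\mu q .
\end{equation}
As $q$ is bounded, this forces $q(0)\le0$. But $v^\top Qv>0$, so
$z(0)$ is not a nonzero multiple of $v$. Hence the set $Z_p$ of points
whose forward solution stays in $D_p$ meets each line parallel to $v$
at most once. It is closed, by continuous dependence on initial
values, and so it has measure zero by Fubini's theorem.

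The interiors of countably many balls $D_{p_j}$ cover all such
critical points. A solution converging to one of these points lies in
some $Z_{p_j}$ at some integer time $n$. The time-$n$ map $\varphi_n$
of the flow is a diffeomorphism between open sets, so
$\bigcup_{j,n}\varphi_n^{-1}(Z_{p_j})$ is negligible.
\end{proof}

\begin{theorem}\label{thm:conv}
Consider the observer \eqref{eq:gobs} for an invariant metric and an
invariant cost. Suppose that $V$ is Morse-Bott and that $y_0$ is its
only local minimum. Then there is a negligible set $N\subset M$ such
that, for every admissible input and every $e(0)\notin N$, the error
either escapes, or exists for all $t\ge0$, has finite length and
converges to $y_0$. If $V$ has compact sublevel sets, in particular if
$M$ is compact, the second alternative holds for all $e(0)\notin N$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:grad}, Lemma~\ref{lem:flow} applies to $e$. Let
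$N$ be the set in part~(ii). A solution that starts outside $N$ and
does not escape has finite length and converges to a local minimum,
hence to $y_0$. Since $V(e)$ does not increase, compact sublevel sets
exclude escape.
\end{proof}

For each $X(0)$, the excluded estimates $\hat y(0)$ form the
negligible set $N\cdot X(0)$. Also $d(\hat y,y)=d(e,y_0)$, so
$e\to y_0$ means that the estimate approaches the true output.

The term Morse-Bott is not defined in \cite{LTM}. Some texts, such as
\cite{HM}, make compact sublevel sets part of the definition. With
that convention Theorem~\ref{thm:conv} contains
\cite[Corollary~19]{LTM} as stated. Without it that corollary is
false, because an open set of solutions can escape.

\begin{example}
Let $G=\R$ act on $M=\R$ by translation, with the usual metric and
$y_0=0$. Put $f(\hat y,y)=V(\hat y-y)$ with $V(x)=x^2\exp(-x^2)$. The
critical points of $V$ are the unique global minimum $0$ and the
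maxima $\pm1$, all nondegenerate. The error equation is
$\dot e=2e(e^2-1)\exp(-e^2)$, and $|e(t)|\to\infty$ whenever
$|e(0)|>1$.
\end{example}

\subsection{The observer on the group}\label{sec:gradG}

Let $\h\subset\g$ be any linear complement of the Lie algebra of
$\stab(y_0)$, and let $\sigma\colon T_{y_0}M\to\h$ be the inverse of
$\xi\mapsto y_0\cdot\xi$. The \textbf{horizontal lift} to $Y\in G$ of a
vector $v\in T_{y_0\cdot Y}M$ is
\[
v^{H(Y)}=\sigma(v\cdot Y^{-1})\,Y .
\]
From this formula, $y_0\cdot v^{H(Y)}=v$ and
$(v\cdot X)^{H(YX)}=v^{H(Y)}X$. Choose an inner product on $\g$ for
which $\sigma$ preserves norms, and extend it to a right invariant
metric on $G$. Then $|v^{H(Y)}|=|v|$. The lifted observer of
\cite{LTM} is
\begin{equation}\label{eq:lift}
\dot{\hat X}=\hat Xu-\bigl(\grad_1f(y_0\cdot\hat X,y)\bigr)^{H(\hat X)} .
\end{equation}
Applying the derivative of the orbit map shows that
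$\hat y=y_0\cdot\hat X$ solves \eqref{eq:gobs}. The group error
$E=\hat XX^{-1}$ projects to the canonical error $e=y_0\cdot E$.

\begin{corollary}\label{cor:lift}
Consider the observer \eqref{eq:lift} for an invariant metric and an
invariant cost. Suppose that $V$ is Morse-Bott with compact sublevel
sets and that $y_0$ is its only local minimum. For each $X(0)$ there
is a negligible subset of $G$ such that, for every $\hat X(0)$ outside
it and every admissible input, $\hat X$ exists for all $t\ge0$ and
$E(t)$ converges to a point of $\stab(y_0)$.
\end{corollary}

\begin{proof}
Substitute $\hat X=EX$. Then $\dot{\hat X}=\dot EX+\hat Xu$, and by
\eqref{eq:iso} the observer \eqref{eq:lift} is equivalent to the
smooth autonomous equation
\[
\dot E=-\bigl(\grad V(y_0\cdot E)\bigr)^{H(E)} .
\]
In particular $|\dot E|=|\dot e|$. Exclude the preimage of the set $N$
of Theorem~\ref{thm:conv} under the submersion $\hat X(0)\mapsto e(0)$.
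Then $e$ has finite length, and so has $E$ on its maximal forward
interval. Since $G$ is complete, $E$ has a limit $E_\infty$ at the end
of that interval, which must therefore be $[0,\infty)$. Finally,
$y_0\cdot E_\infty=\lim e(t)=y_0$.
\end{proof}

This gives slightly more than \cite[Corollary~21]{LTM}, which asserts
convergence to the set $\stab(y_0)$ and uses a specially chosen
complement $\h$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Example: Attitude from one measured direction}\label{sec:example}

In this section we apply the formulas above to the example of
\cite{LTM}. Let $SO(3)$ act on the unit sphere $S^2$ by
$y\cdot R=R^\top y$, and let $\dot R=R\Omega_\times$, where
$\Omega_\times x=\Omega\times x$. The projected system is
$\dot y=-\Omega\times y$. The round metric and the cost
$f(\hat y,y)=k(1-\hat y^\top y)$, with $k>0$, are invariant. The
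gradient observer and its error $e=R\hat y$ satisfy
\[
\dot{\hat y}=-\Omega\times\hat y+k\bigl(y-(\hat y^\top y)\hat y\bigr),
\qquad
\dot e=k\bigl(y_0-(e^\top y_0)e\bigr).
\]
The critical points of $V$ are a nondegenerate minimum at $y_0$ and a
nondegenerate maximum at $-y_0$, so $N=\{-y_0\}$.

For $\h=\{\omega_\times\mid\omega^\top y_0=0\}$ one finds
$\sigma(v)=(v\times y_0)_\times$, and hence
$v^{H(\hat R)}=\hat R(v\times\hat y)_\times$ with
$\hat y=\hat R^\top y_0$. The lifted observer is
\[
\dot{\hat R}=\hat R\,(\Omega+k\,y\times\hat y)_\times ,
\]
the explicit complementary filter of \cite{MHP} for one direction and
without bias estimation. Whenever $\hat y(0)\ne-y(0)$, the error
$\hat RR^\top$ converges to a fixed rotation about $y_0$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:conclusions}

For a left invariant system observed through a transitive right
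action, the product rule \eqref{eq:key} yields the minimal realisation
and the criterion for autonomous error dynamics. With an invariant
metric and cost it also yields the gradient error equation. When $V$
is Morse-Bott with compact sublevel sets and has $y_0$ as its only
local minimum, almost global convergence follows from the two
inequalities \eqref{eq:loj} and \eqref{eq:cone}. The first also bounds
the length of the error curve, and this carries the convergence over
to the group.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
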